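# Convex Sets Whose Minimal Points Are Unstable for Every Ordering Cone

Claude

*Autonomous unpublished manuscript*

The containment property is a standard condition for upper continuity of minimal points. We ask whether it can be secured, for a given convex body, by a suitable choice of the ordering cone (closed, convex, pointed, with nonempty interior). The answer is negative in every separable Banach space containing a basic sequence with an upper $q$-estimate for some $q>1$, in particular in $\ell_2$. In such a space every bounded closed convex set can be approximated by convex bodies which fail the containment property for all ordering cones at once. Whichever cone is chosen, the minimal points of these bodies jump under arbitrarily small rank-one perturbations. For cones with a weakly compact base the same holds in every infinite-dimensional separable reflexive space. On the other hand, a suitable cone exists for every bounded closed convex set in finite dimensions, and in Banach spaces with a basis satisfying lower $q$-estimates for all $q>1$, such as $\ell_1$.

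*Keywords:* Minimal points, containment property, rate of containment, parametric vector optimization

## 1. Introduction

Stability theorems in vector optimization usually fix an ordering cone and impose conditions on the set of outcomes. Bednarczuk [4] proved that the minimal points of a set in a normed space are upper Hölder continuous when its rate of containment grows at least like a power. For related criteria see [2], [3], [9], and for generic well-posedness with respect to a fixed cone see [15]. Positivity of the rate of containment amounts to the containment property (CP), and is the least that the approach of [4] requires.

The cone, however, is part of the model, and can often be adjusted. In scalar optimization such freedom is enough: on a bounded closed convex subset of a Hilbert space, a generic linear functional has a unique and stable minimizer [1]. This suggests the following question, which we have not found in the literature.

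*Does every convex body have the containment property with respect to at least one ordering cone?*

The answer depends on the geometry of the space. Consider two conditions on a Banach space $Y$, in which $y_1,\dots,y_n$ are arbitrary successive blocks of the sequence in question.

- **(U)** $Y$ contains an infinite basic sequence such that $\|\sum y_i\|\le C(\sum\|y_i\|^q)^{1/q}$ for some $q\in(1,\infty)$ and some $C$.
- **(L)** $Y$ has a finite or Schauder basis such that for every $q>1$ there is $c_q>0$ with $\|\sum y_i\|\ge c_q(\sum\|y_i\|^q)^{1/q}$.

Condition (U) holds in all infinite-dimensional superreflexive spaces [10], and in all spaces containing $c_0$ or $\ell_q$, $1<q<\infty$. This includes $L_1[0,1]$ and $C[0,1]$. Condition (L) holds in finite dimensions, in $\ell_1$, and in the Tsirelson space $T$ [7].

In Sections 2 and 3 we prepare the tools. The main result, Theorem 4.1, concerns separable spaces with (U). It gives one weakly compact convex set $S$ such that adding any positive multiple of $S$ to any bounded set destroys (CP) for every ordering cone. Theorem 4.3 does the same in all infinite-dimensional separable reflexive spaces for cones with a weakly compact base, a class used throughout [4]. In Section 5 we show that under (L) the answer to the question is positive. In Section 6 we show that the convex sets of Section 4 have discontinuous minimal points under linear perturbations, so that the obstruction is not specific to the method of [4]. We do not treat spaces satisfying neither (U) nor (L), except in Theorem 4.3 and its corollary.

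The counterexample of [8], on approximation of maximal points in $\ell_2$, concerns one prescribed cone. The difficulty here is that the cone is chosen after the set, from a nonseparable family. Two of our ingredients come from differentiability theory. The summation of small caps in Case 2 of Theorem 4.1 adapts the idea by which Matoušek and Matoušková built norms that are almost nowhere Fréchet differentiable [12], [13]. Lemma 5.1 is a convex instance of the variational method of Lindenstrauss, Preiss and Tišer [11]. Both arguments are given in full.

In what follows $Y\ne\{0\}$ is a real Banach space with open unit ball $B$ and closed unit ball $\bar B$. An **ordering cone** is a closed convex pointed cone $\mathcal K\subset Y$ with nonempty interior. We write $Min(A|\mathcal K)$ for the set of $y\in A$ with $(y-\mathcal K)\cap A=\{y\}$. A convex body is a bounded closed convex set with nonempty interior. For a nonempty bounded set $A$ and $\lambda\in Y^*$ we put
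$$\sigma_A(\lambda)=\sup_{a\in A}\lambda(a),\qquad \Delta_A(\lambda,y)=\sigma_A(\lambda)-\lambda(y).$$

## 2. Containment Property

Let $A(\varepsilon)=\{y\in A\mid d(y,Min(A|\mathcal K))\ge\varepsilon\}$.

**Definition 2.1** ([4]). The set $A$ has the **containment property** (CP) if for each $\varepsilon>0$ there is $r>0$ with $A(\varepsilon)+rB\subset Min(A|\mathcal K)+\mathcal K$. In this case we say that $\mathcal K$ **stabilizes** $A$. The **rate of containment** is $\delta(\varepsilon)=\inf_{y\in A(\varepsilon)}\mu(y)$, where
$$\mu(y)=\sup\{r\ge0\mid y-\eta+rB\subset\mathcal K\text{ for some }\eta\in Min(A|\mathcal K)\}.$$

We call $e$ **admissible** for $\mathcal K$ if $e+\bar B\subset\mathcal K$. Every dense subset of $Y$ contains an admissible vector. For such $e$ put
$$D=\{\lambda\in Y^*\mid \lambda\le0\text{ on }\mathcal K,\ \lambda(e)=-1\}.$$
This set is convex and weak* compact, and
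$$1/\|e\|\le\|\lambda\|\le1\quad(\lambda\in D),\qquad \mathcal K=\{y\mid\lambda(y)\le0\text{ for all }\lambda\in D\}.\tag{1}$$

The next notion describes almost optimal points all of whose neighbours are dominated.

**Definition 2.2.** A nonempty bounded set $G$ **has spikes** for $\mathcal K$ if, for some admissible $e$, there are $\gamma>0$, $y_n\in G$, $\lambda_n\in D$, $k_n\in\mathcal K\setminus\{0\}$ and a bounded sequence $(\psi_n)\subset Y^*$ such that

- **(S1)** $\Delta_G(\lambda_n,y_n)\to0$;
- **(S2)** if $y\in G$ and $\psi_n(y)>\psi_n(y_n)-\gamma$, then $y-k_n\in G$.

**Proposition 2.3.** *If $A$ has spikes for $\mathcal K$, then there is $\varepsilon>0$ with $y_n\in A(\varepsilon)$ for all $n$. Moreover, $\delta(\varepsilon)\le0$ and (CP) fails.*

**Proof.** Take $\varepsilon>0$ with $\varepsilon\sup\|\psi_n\|<\gamma$. By (S2), no point of $A$ within $\varepsilon$ of $y_n$ is minimal. If $y_n+rB\subset A+\mathcal K$, then $\lambda_n(y_n)+r\|\lambda_n\|\le\sigma_A(\lambda_n)$. By (1), $r\le\|e\|\Delta_A(\lambda_n,y_n)$, and the right side tends to zero. □

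We shall verify (S2) by means of the following observation.

**Lemma 2.4.** *Let $G=\operatorname{conv}\Xi$, $y_0\in G$, $\psi\in Y^*$, $k\in Y$ and $\gamma>0$. Suppose that each $\xi\in\Xi$ satisfies either $\psi(\xi)=\psi(y_0)$ and $\xi-k\in\Xi$, or $\psi(\xi)\le\psi(y_0)-2\gamma$. Then $y\in G$ and $\psi(y)>\psi(y_0)-\gamma$ imply $y-k/2\in G$.*

**Proof.** In a representation of $y$ as a convex combination, the points of the first kind have total weight greater than $1/2$. Transfer a total weight $1/2$ from these points to their translates by $-k$. □

Spikes cannot be removed by Minkowski addition.

**Proposition 2.5.** *If $G$ has spikes for $\mathcal K$, then so do $\operatorname{cl}G$, $tG$ for $t>0$, and $G+C$ for every nonempty bounded set $C$.*

**Proof.** The first two assertions are immediate, since the inequality in (S2) is strict. For the third, put
$$\tau_n(r)=\sup\{\psi_n(c)\mid c\in C,\ \Delta_C(\lambda_n,c)<r\},\qquad \tau=\lim_{r\downarrow0}\limsup_n\tau_n(r).$$
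Fix $r>0$ such that $\tau_n(r)<\tau+\gamma/4$ for large $n$. After passing to a subsequence, we find $c_n\in C$ with $\Delta_C(\lambda_n,c_n)\to0$ and $\psi_n(c_n)>\tau-\gamma/4$. Then
$$\varepsilon_n:=\Delta_{G+C}(\lambda_n,y_n+c_n)\to0.$$
Let $M$ bound the oscillations of all $\psi_n$ on $G+C$. Choose $L$ with $Lr>M+\gamma/2$, and put $\psi_n'=\psi_n+L\lambda_n$. We keep only those large $n$ for which $L\varepsilon_n<\gamma/4$.

Suppose that $y\in G$, $c\in C$ and $\psi'_n(y+c)>\psi'_n(y_n+c_n)-\gamma/4$. Since $\lambda_n(y+c-y_n-c_n)\le\varepsilon_n-\Delta_C(\lambda_n,c)$, we get
$$\psi_n(y+c)-\psi_n(y_n+c_n)>L\Delta_C(\lambda_n,c)-\gamma/2.\tag{2}$$
Hence $\Delta_C(\lambda_n,c)<r$, and so $\psi_n(c)<\psi_n(c_n)+\gamma/2$. Now (2) gives $\psi_n(y)>\psi_n(y_n)-\gamma$. Thus $y-k_n\in G$ and $y+c-k_n\in G+C$. □

**Corollary 2.6.** *Let $G_1,G_2,\dots$ be nonempty, convex and relatively weakly compact. There is a symmetric weakly compact convex set $S$ with the following property. If some $G_j$ has spikes for $\mathcal K$, then so does $\operatorname{cl}(C+tS)$, for all nonempty bounded $C$ and all $t>0$.*

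**Proof.** Choose $c_j>0$ with $c_j(G_j-G_j)\subset2^{-j}B$, and let $S=\operatorname{cl}\sum_jc_j(G_j-G_j)$. For every $r>0$ this set lies within distance $r$ of a weakly compact set. It is therefore weakly compact, by Grothendieck's criterion. For each $j$ we have $\operatorname{cl}(C+tS)=\operatorname{cl}(tc_jG_j+C')$ with $C'$ nonempty and bounded, so Proposition 2.5 applies. □

## 3. A Finite-Dimensional Construction

We regard $\mathbb R^N$ as the span of the first $N$ coordinates of the Euclidean space $(\mathbb R^n,|\cdot|)$, $n\ge N$. For $0\le m\le N$ let $w_m\in\mathbb R^N$ have its first $m$ coordinates equal to $2/\sqrt N$ and the others zero. Put $b=w_N/2$ and
$$O_m=\{z\in\mathbb R^n\mid z_j\ge0\text{ for }j\le m,\ \ z_j\le0\text{ for }m<j\le N\}.$$
Then $w_0=0$ and
$$|w_m-w_{m-1}|=2/\sqrt N,\qquad |w_m|\le|w_N|=2,\qquad \langle w_m,b\rangle=|w_m|^2/2,\tag{3}$$
$$\langle w_m-w_l,z\rangle\le0\quad\text{for }z\in O_l.\tag{4}$$
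Thus the $w_m$ form a path with short steps through the vertices of a cube, and $O_m$ is the normal cone of the cube at $w_m$. By rounding up the moduli of the first $N$ coordinates of a vector $k$, we find for every $m$ a vector
$$a\in O_m\cap N^{-1/2}\mathbb Z^N\quad\text{with}\quad |a|\le|k|+1,\quad a-k\in O_m.\tag{5}$$

The next proposition places in each $O_m$ a segment of every direction, so that one end of the segment is uniformly exposed.

**Proposition 3.1.** *Let $\kappa=1/400$ and $N\ge1$. For all large $n$ there are pairwise disjoint nonempty compact sets $Z_m\subset O_m$, $0\le m\le N$, consisting of vectors of length at most $3/2$, with the following property. For every $m$ and every unit vector $k\in\mathbb R^n$ there are $z\in Z_m$ and $\psi\in\mathbb R^n$ such that*

(i) *$z-\kappa k\in Z_m$;*

(ii) *$|\psi|\le2$ and $\langle\psi,\kappa b+z\rangle\ge1/2$;*

(iii) *$\langle\psi,z-z'\rangle\ge\kappa^2/2$ for all $z'\in\bigcup_lZ_l$, $z'\ne z$.*

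**Proof.** Let $\mathcal V$ be a maximal $1$-separated subset of the unit sphere. It has at most $3^n$ points, and every unit vector $k$ satisfies $\langle k,v\rangle\ge1/2$ for some $v\in\mathcal V$. A *label* is a triple $(m,a,v)$ with $a\in O_m\cap N^{-1/2}\mathbb Z^N$, $|a|\le2$ and $v\in\mathcal V$. There are at most $c(N)3^n$ labels.

Let $\mathcal F$ be a maximal symmetric $1/4$-separated subset of the unit sphere of $(\mathbb R^N)^\perp$. It is a $1/4$-net of that sphere. Its projection onto a hyperplane is a $1/4$-net of a unit ball of dimension $n-N-1$, so $\mathcal F$ has at least $4^{n-N-1}$ points. For large $n$ we can therefore give each label its own antipodal pair in $\mathcal F$.

For each of the two vectors $f$ given to $(m,a,v)$, form the *cluster*
$$\{f+\kappa a\}\cup\{f+\kappa(a-k)\mid |k|=1,\ a-k\in O_m,\ \langle k,v\rangle\ge\tfrac12,\ \langle k,f\rangle\ge0\}.$$
It lies in $O_m$, within distance $3\kappa$ of $f$. Hence distinct clusters are disjoint. Let $Z_m$ be the union of the clusters whose label begins with $m$.

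Given $m$ and $k$, choose $a$ by (5). Then choose $v$ with $\langle k,v\rangle\ge1/2$, and the sign of $f$ so that $\langle k,f\rangle\ge0$. Put $z=f+\kappa a$ and $\psi=f+\kappa v$. Properties (i) and (ii) are clear. If $z'=z-\kappa k'$ lies in the same cluster, then $\langle\psi,z-z'\rangle=\kappa\langle f+\kappa v,k'\rangle\ge\kappa^2/2$. If $z'$ lies in the cluster of $f'\ne f$, then $\langle f,f'\rangle\le1-1/32$, and
$$\langle\psi,z-z'\rangle\ge\tfrac1{32}-2\kappa-5\kappa(1+\kappa)>\kappa^2/2.\qquad□$$

## 4. Instability of Minimal Points

**Theorem 4.1.** *Let $Y$ be a separable Banach space satisfying (U). There is a symmetric weakly compact convex set $S\subset Y$ such that, for every nonempty bounded $C\subset Y$, every $t>0$ and every ordering cone $\mathcal K$, the set $A=\operatorname{cl}(C+tS)$ has spikes for $\mathcal K$. In particular, no ordering cone stabilizes $A$.*

**Proof.** *Step 1. The blocks.* Dvoretzky's theorem (see [5]) says that a normed space of large enough dimension has a subspace of prescribed dimension which is $2$-isomorphic to a Euclidean space. We can thus choose finite-dimensional subspaces $H_1,H_2,\dots$, supported on successive intervals of the basic sequence in (U), with Euclidean norms satisfying $\|x\|\le|x|\le2\|x\|$. We take $\dim H_i$ so large that Proposition 3.1 applies in $H_i$ with $N=i$. The resulting objects are denoted by $w^i_m$, $b^i$, $Z^i_m$.

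Let $X_s$ be the closed span of the $H_i$, $i\ge s$. The coordinate projections $P_i:X_1\to H_i$ are uniformly bounded, and $\bigcap_sX_s=\{0\}$. Let $R_i\lambda\in H_i$ represent the restriction of $\lambda\in Y^*$ to $H_i$. With $1/p+1/q=1$, the dual form of (U) gives
$$|R_i\lambda|\le\|\lambda|_{H_i}\|\le\|\lambda\|,\qquad \sum_i\|\lambda|_{H_i}\|^p\le C_0\|\lambda\|^p.\tag{6}$$
Fix also a subspace $F\subset Y$ of finite dimension $d\ge2p+1$, a Euclidean norm on $F$, and a sequence $(x_i)$ dense in its unit sphere.

*Step 2. A countable family of sets.* Let $e$ run through a countable dense subset of $Y$. For $z\in Z^i_m$ put
$$\hat z=\kappa b^i+z+\langle w^i_m,z\rangle e,$$
and let $G_{e,i}$ be the compact set of all these vectors, $0\le m\le i$. For $s\ge1$ define
$$V_{e,s}=\operatorname{conv}\bigcup_{i\ge s}(x_i+G_{e,i}),\qquad W_{e,s}=\operatorname{conv}\bigcup_I\sum_{i\in I}G_{e,i},$$
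where $I$ runs through the subsets of $\{s,s+1,\dots\}$ with at most $s$ elements. By (6), the union of the unit balls of the $H_i$ is relatively weakly compact. By Krein's theorem, so are $V_{e,s}$ and $W_{e,s}$. In view of Corollary 2.6 and Proposition 2.3, it suffices to show that for each ordering cone $\mathcal K$ one of these sets has spikes.

Fix $\mathcal K$ and an admissible $e$ from our dense set. Write $g_i=\sigma_{G_{e,i}}$. For $\lambda\in D$, $z\in Z^i_l$ and any $m$, formula (3) gives
$$\lambda(\hat z)=\tfrac\kappa2|w^i_m|^2+\langle w^i_m-w^i_l,z\rangle+\langle R_i\lambda-w^i_m,\kappa b^i+z\rangle.$$
The middle term is nonpositive by (4), and vanishes for $l=m$. Therefore
$$\big|g_i(\lambda)-\tfrac\kappa2|w^i_m|^2\big|\le2|R_i\lambda-w^i_m|,\qquad g_i(\lambda)-\lambda(\hat z)\le4|R_i\lambda-w^i_m|\quad(z\in Z^i_m).\tag{7}$$
Taking $m=0$, we get $|g_i(\lambda)|\le2|R_i\lambda|$.

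*Step 3. A dominated point in each block.* The set $R_iD$ is compact and convex. By (1), (3) and (6), it does not contain $w^i_i$. Let $m_i$ be the first index for which $w^i:=w^i_{m_i}\notin R_iD$. By separation, there is a unit vector $k_i\in H_i$ with $\langle R_i\lambda,k_i\rangle<\langle w^i,k_i\rangle$ for all $\lambda\in D$. By (1),
$$\hat k_i:=k_i+\langle w^i,k_i\rangle e\in\mathcal K\setminus\{0\}.$$
Apply Proposition 3.1 to $m_i$ and $k_i$, obtaining $z_i\in Z^i_{m_i}$ and $\psi^i\in H_i$. Both $\hat z_i$ and $\hat z_i-\kappa\hat k_i$ belong to $G_{e,i}$.

Choose $s_0$ with $X_{s_0}\cap(F+\mathbb Re)=\{0\}$. For $i\ge s_0$, extend $\langle\psi^i,P_i\,\cdot\rangle$ from $X_{s_0}$ to a functional $\psi_i\in Y^*$ vanishing on $F+\mathbb Re$. By the Hahn–Banach theorem this can be done with uniformly bounded norms.

Let $i\ge s\ge s_0$, and let $\xi$ be one of the sums which generate $V_{e,s}$ or $W_{e,s}$. If $\hat z_i$ is its term from $G_{e,i}$, then $\psi_i(\xi)=\psi_i(\hat z_i)$, and $\xi-\kappa\hat k_i$ is again a generator. If it has a different term from $G_{e,i}$, or none, then Proposition 3.1(ii), (iii) give $\psi_i(\xi)\le\psi_i(\hat z_i)-\kappa^2/2$. By Lemma 2.4, condition (S2) holds at every generator containing $\hat z_i$, with $\gamma=\kappa^2/4$ and the vector $\kappa\hat k_i/2$.

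It remains to satisfy (S1) with such generators. There are two cases.

*Case 1: $|w^i|\ge\rho>0$ for all $i$ in an infinite set $J$.* For $i\in J$ we have $m_i\ge1$, so there is $\lambda_i\in D$ with $R_i\lambda_i=w^i_{m_i-1}$. By (3) and (7), for large $i\in J$,
$$g_i(\lambda_i)\ge\kappa\rho^2/4,\qquad g_i(\lambda_i)-\lambda_i(\hat z_i)\le8/\sqrt i.$$
By (6), we can fix $s\ge s_0$ such that, for every $\lambda\in D$, at most $s$ indices $l$ satisfy $g_l(\lambda)\ge\kappa\rho^2/4$.

The value $\sigma_{W_{e,s}}(\lambda_i)$ is the sum of the $s$ largest among the numbers $\max\{g_l(\lambda_i),0\}$, $l\ge s$. For large $i\in J$, the number $g_i(\lambda_i)$ is one of these $s$. Take a generator at which $\lambda_i$ attains this value, and replace its term from $G_{e,i}$ by $\hat z_i$. The resulting generator $y_i$ satisfies $\Delta_{W_{e,s}}(\lambda_i,y_i)\le8/\sqrt i$. Thus $W_{e,s}$ has spikes.

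*Case 2: $|w^i|\to0$.* By (6) and (7),
$$\lambda(\hat z_i)\to0\quad\text{for each }\lambda\in D.\tag{8}$$
Let $R\lambda\in F$ represent $\lambda|_F$. Since $\mathcal K$ is pointed, (1) shows that $D$ separates the points of $Y$. Hence there are $\lambda^1,\dots,\lambda^d\in D$ such that the $R\lambda^j$ form a basis of $F$.

Let $\Omega$ be the set of unit vectors $\theta=\sum c_jR\lambda^j$ with all $c_j>0$. It is a nonempty open subset of the sphere, and the coefficients $c_j$ are bounded on it by some $c$. For $\theta\in\Omega$ put $c_\theta=\sum c_j$ and $\lambda_\theta=c_\theta^{-1}\sum c_j\lambda^j\in D$. Then
$$c_\theta\big(\lambda_\theta(x_i)+g_i(\lambda_\theta)\big)\le\langle\theta,x_i\rangle+\tau_i,\qquad\text{where }\ \tau_i=2c\sum_j|R_i\lambda^j|.$$
The cap $\{\theta\mid\langle\theta,x_i\rangle>1-\tau_i\}$ has surface measure $O(\tau_i^{(d-1)/2})$. These measures are summable, by (6) and because $(d-1)/2\ge p$. By the Borel–Cantelli lemma, there are $\theta\in\Omega$ and $s\ge s_0$ such that $\theta$ lies in no cap of index $i\ge s$. Consequently $\sigma_{V_{e,s}}(\lambda_\theta)\le1/c_\theta$.

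Choose $i_n\to\infty$ with $x_{i_n}\to\theta$, and put $y_n=x_{i_n}+\hat z_{i_n}$. By (8), $\lambda_\theta(y_n)\to1/c_\theta$. So (S1) holds with $\lambda_n=\lambda_\theta$, and $V_{e,s}$ has spikes. □

Since $t$ may be arbitrarily small and $C$ may be replaced by $C+t\bar B$, we obtain the following.

**Corollary 4.2.** *Let $Y$ be separable and satisfy (U). The convex bodies which no ordering cone stabilizes are dense, in the Hausdorff distance, among the nonempty bounded closed convex subsets of $Y$. They include the unit balls of equivalent norms arbitrarily close to the given one.*

The failure is not caused by a shortage of minimal points. If $C$ is weakly compact and convex, so is $A=C+tS$. Zorn's lemma then gives $A\subset Min(A|\mathcal K)+\mathcal K$, and hence $\delta(\varepsilon)=0$ for small $\varepsilon>0$.

For cones with a weakly compact base, condition (U) can be replaced by reflexivity.

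**Theorem 4.3.** *Let $Y$ be an infinite-dimensional separable reflexive space. There is a symmetric weakly compact convex set $S$ such that $\operatorname{cl}(C+tS)$ has spikes for $\mathcal K$, for every nonempty bounded $C$, every $t>0$ and every ordering cone $\mathcal K$ with a weakly compact base.*

**Proof.** Along a basic sequence choose successively $E_1,f_1,E_2,f_2,\dots$. Here $\|f_j\|=1$, and $E_N$ is identified with $\mathbb R^N$ so that $\|x\|\le|x|\le2\|x\|$. Let $X_s$ be the closed span of the $E_N$ and $f_N$ with $N\ge s$. Let $M$ bound the norms of the coordinate projections $P_N:X_1\to E_N$ and of the coordinate functionals $f_j^*$.

Take $w^N_m$, $b^N$, $O^N_m$ in $E_N$ as in Section 3, and put $\phi^N_m=\langle w^N_m,P_N\,\cdot\rangle$. Let $\mathcal V$ be a countable dense subset of the unit sphere of $Y^*$. The constants implied by $O(\cdot)$ below depend only on $M$.

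Fix $e$ in a countable dense subset of $Y$ and $s\ge1$, and now put $\kappa=1/s$. A label is a quadruple $(N,m,a,v)$ with $N\ge s$, $0\le m\le N$, $a\in O^N_m\cap N^{-1/2}\mathbb Z^N$, $|a|\le2M+1$ and $v\in\mathcal V$. Give each label its own index $j\ge s$. For each of the two pairs $(f,f^*)=\pm(f_j,f_j^*)$, form the cluster consisting of $f+\kappa a$ and of all $f+\kappa(a-k)$ with
$$k\in X_s,\quad\|k\|=1,\quad a-P_Nk\in O^N_m,\quad v(k)\ge\tfrac12,\quad f^*(k)\ge0.$$
For $z$ in this cluster put $\hat z=b^N+z+\phi^N_m(z)e$. Let $G_{e,s}$ be the convex hull of all these vectors. It is bounded, so by Corollary 2.6 it suffices to find spikes in one of the sets $G_{e,s}$.

Let $\mathcal K$ have a bounded base, and let $e$ be admissible. Then $D$ contains a ball of the hyperplane $\{\lambda\mid\lambda(e)=-1\}$, with centre $\lambda_0$, say. By reflexivity, $\|\lambda_0|_{X_s}\|\to0$. Also $e\notin X_s$ for large $s$. By the Hahn–Banach theorem there is $\rho>0$ such that, for all large $s$, every functional on $X_s$ of norm at most $\rho$ extends to an element of $D$.

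For $N\ge s$, let $m$ be the first index for which $\phi^N_m|_{X_s}$ has no extension in $D$. It exists because $\|\phi^N_N|_{X_s}\|\ge2$. Moreover, $m\ge1$ and $|w^N_m|\ge\rho/(2M)$. Let $\lambda_N\in D$ extend $\phi^N_{m-1}|_{X_s}$.

Weak* separation gives a unit vector $k\in X_s$ with $\lambda(k)<\phi^N_m(k)$ for all $\lambda\in D$. Thus $\hat k=k+\phi^N_m(k)e\in\mathcal K\setminus\{0\}$. By (5), some cluster with label $(N,m,a,v)$ contains both $z=f+\kappa a$ and $z-\kappa k$. Put $y_N=\hat z$.

If the label of $z'$ begins with $(N,l)$, then
$$\lambda_N(\hat z')=\tfrac12|w^N_m|^2+\langle w^N_m-w^N_l,P_Nz'\rangle+O(N^{-1/2}).$$
The middle term is nonpositive, and is zero for $l=m$. If the label begins with $N'\ne N$, then $\lambda_N(\hat z')=O(\kappa)$. Hence, for a sufficiently large fixed $s$, we have $\Delta_{G_{e,s}}(\lambda_N,y_N)\to0$ as $N\to\infty$.

Finally, extend $f^*+\kappa v$ from $X_s$ to $\psi_N\in Y^*$ with $\psi_N(e)=0$ and $\sup_N\|\psi_N\|<\infty$. For $z'\ne z$ in the cluster of $z$, we have $\psi_N(\hat z-\hat z')\ge\kappa^2/2$. For $z'$ in any other cluster this difference is at least $1-O(\kappa)$. For large $s$, Lemma 2.4 gives (S2). □

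## 5. Existence of Stabilizing Cones

In this section $Y$ satisfies (L), and $A\subset\rho\bar B$ is nonempty, closed and convex. For $\lambda\in Y^*$, let $\alpha(\lambda)$ be the infimum of those $\varepsilon>0$ for which some slice $\{y\in A\mid\Delta_A(\lambda,y)<r\}$, $r>0$, is covered by finitely many balls of radius $\varepsilon$. The sets $\{\alpha<\varepsilon\}$ are open. If $\alpha(\lambda)=0$, every sequence in $A$ maximizing $\lambda$ has a convergent subsequence.

**Lemma 5.1.** *Let $\lambda(\theta)=\lambda_0+\sum_{j=1}^m\theta_j\lambda_j$ for $\theta\in Q=[-1,1]^m$, and let $\varepsilon,\eta>0$. There is $f\in Y^*$ with $\|f\|<\eta$ such that $\alpha(f+\lambda(\theta))<\varepsilon$ for all $\theta\in Q$.*

**Proof.** We may assume that $\dim Y=\infty$. Let $M$ bound the norms of the interval projections of the basis, and put $p=m+2$. By (L) and Hölder's inequality, successive finitely supported functionals satisfy $\|\sum f_j\|\le C_p(\sum\|f_j\|^p)^{1/p}$. Using normalized Lebesgue measure, define
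$$\Phi(f)=\int_Q\sigma_A(f+\lambda(\theta))\,d\theta,\qquad \Psi(f_1,\dots,f_n)=\Phi\Big(\sum f_j\Big)-L\sum\|f_j\|^p,$$
where $\Psi$ is defined on finite, possibly empty, successive families. Since $\Phi$ is $\rho$-Lipschitz, $\Psi$ is bounded above. Fix $L$ so large that $\Psi\ge\Phi(0)$ forces $\|\sum f_j\|<\eta$.

Put $\varepsilon'=\varepsilon/(2M)$. There is $c>0$ such that, for all $\theta^0\in Q$ and $0<t\le1$, the set
$$Q_t(\theta^0)=\{\theta\in Q\mid\rho\|\lambda(\theta)-\lambda(\theta^0)\|\le t\varepsilon'/4\}$$
has measure at least $ct^m$. Fix $t\in(0,1]$ with $c\varepsilon't^{m+1}/2>2Lt^p$. Choose a family with $\Psi\ge\Phi(0)$ and $\Psi>\sup\Psi-Lt^p$, and let $f$ be its sum. Then $\|f\|<\eta$, and
$$\Phi(f+tg)<\Phi(f)+2Lt^p\tag{9}$$
whenever $\|g\|\le1$ and $g$ has finite support beyond that of the family.

Suppose that $\alpha(f+\lambda(\theta^0))\ge\varepsilon$. Then there is a sequence $y_n\in A$ maximizing $f+\lambda(\theta^0)$ such that the tail of $y_n$ after the $n$-th coordinate has norm greater than $\varepsilon/2$. Choose $g_n$, finitely supported after $n$, with $\|g_n\|\le1$ and $g_n(y_n)\ge\varepsilon'$. As $g_n\to0$ weak*, the quantity
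$$\liminf_n\sigma_A(f+tg_n+\lambda(\theta))-\sigma_A(f+\lambda(\theta))$$
is nonnegative on $Q$. Evaluating at $y_n$ shows that it is at least $t\varepsilon'/2$ on $Q_t(\theta^0)$. Fatou's lemma gives $\liminf\Phi(f+tg_n)\ge\Phi(f)+c\varepsilon't^{m+1}/2$, contrary to (9). □

**Theorem 5.2.** *If $Y$ satisfies (L), then every nonempty bounded closed convex set $A\subset Y$ is stabilized by some ordering cone.*

**Proof.** For $\Lambda=(\lambda_j)_{j\ge0}\in\ell_1(Y^*)$ and $0<t\le1$, put
$$D_t=\Big\{\lambda_0+t\sum_{j\ge1}\theta_j\lambda_j\ \Big|\ |\theta_j|\le1\Big\},\qquad \nu(y)=\sum_{j\ge1}|\lambda_j(y)|.$$
The sets $D_t$ are convex and norm compact. For each $\varepsilon>0$ the condition $D_1\subset\{\alpha<\varepsilon\}$ is open in $\Lambda$. It is dense, by truncation and Lemma 5.1. The condition that a given coordinate functional lie at distance less than $\varepsilon$ from $\operatorname{span}\{\lambda_j\mid j\ge1\}$ is also open and dense.

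By Baire's theorem we can choose $\Lambda$ such that $\alpha=0$ on $D_1$, $\nu$ is a norm, and $\lambda_0(e)+\nu(e)<0$ for some $e$. Then
$$\mathcal K_t=\{y\mid\lambda_0(y)+t\nu(y)\le0\}=\{y\mid\lambda(y)\le0\text{ for all }\lambda\in D_t\}$$
is an ordering cone for each $t$.

Let $M_t$ be the nonempty set of points of $A$ which maximize some $\lambda\in D_t$. For $s<t$, every element of $D_s$ is negative on $\mathcal K_t\setminus\{0\}$. Hence $M_s\subset Min(A|\mathcal K_t)$. For $y$ in a countable dense subset of $Y$, the monotone functions $t\mapsto d(y,M_t)$ have a common point of continuity $t\in(0,1)$. For this $t$,
$$M_t\subset\operatorname{cl}\bigcup_{s<t}M_s\subset\operatorname{cl}Min(A|\mathcal K_t).\tag{10}$$

Put $\varphi(y)=\min_{\lambda\in D_t}\Delta_A(\lambda,y)$. If $y_n\in A$ and $\varphi(y_n)\to0$, then a subsequence of $(y_n)$ converges to a point of $M_t$, because $D_t$ is compact and $\alpha=0$ on it. By (10), for each $\varepsilon>0$ there is $r>0$ with $\varphi\ge r$ on $A(\varepsilon)$.

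Let $y\in A(\varepsilon)$. The minimax theorem gives
$$\varphi(y)=\sup_{a\in A}\min_{\lambda\in D_t}\lambda(a-y).$$
Let $\lambda^*$ attain the minimum which defines $\varphi(y)$. Every maximizing sequence for the supremum above also maximizes $\lambda^*$ on $A$. Hence this supremum is attained on a nonempty compact set. Let $\eta$ maximize $\lambda_0$ on that set.

If $\eta-k\in A$ with $k\in\mathcal K_t\setminus\{0\}$, then $\eta-k$ lies in the same set and has a larger value of $\lambda_0$, which is impossible. So $\eta\in Min(A|\mathcal K_t)$. Since $\lambda(y-\eta)\le-r$ on $D_t$, we have $y+(r/\|\Lambda\|)B\subset\eta+\mathcal K_t$. This proves (CP). □

**Corollary 5.3.** (i) *Every convex body in $\ell_q$, $1\le q<\infty$, is stabilized by some ordering cone if and only if $q=1$.*

(ii) *Let $Y$ be a separable Banach space. Every convex body in $Y$ is stabilized by some ordering cone with a weakly compact base if and only if $\dim Y<\infty$.*

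**Proof.** Part (i) follows from Corollary 4.2 and Theorem 5.2. In finite dimensions every ordering cone has a compact base, so Theorem 5.2 gives one implication in (ii). Conversely, if an ordering cone has a weakly compact base, then a weakly compact subset of $Y$ has interior points, and $Y$ is reflexive. If also $\dim Y=\infty$, apply Theorem 4.3 with $C=\bar B$. □

## 6. Vector Optimization Problems

Let $A\subset Y$ be nonempty, bounded, closed and convex. For a bounded linear operator $T$ on $Y$ consider the problem
$$\mathcal K\text{-}\min\ Tx\quad\text{subject to }x\in A.$$
Its performance multivalued mapping is $P(T)=Min(TA|\mathcal K)$. The mapping $\Gamma(T)=TA$ is Lipschitz and does not depend on $\mathcal K$. We call $P$ upper Hausdorff semicontinuous at $I$ if, for each $\varepsilon>0$, we have $P(T)\subset P(I)+\varepsilon B$ for all $T$ near $I$.

**Proposition 6.1.** *Let $Y$ be separable and let $\mathcal K$ be an ordering cone.*

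(i) *If $\mathcal K$ stabilizes $A$, then $P$ is upper Hausdorff semicontinuous at $I$.*

(ii) *If $A$ has spikes for $\mathcal K$, there are $\varepsilon>0$, operators $T_n$ with $\operatorname{rank}(T_n-I)\le1$ and $\|T_n-I\|\to0$, and points $\eta_n\in P(T_n)$ with $d(\eta_n,P(I))\ge\varepsilon$.*

**Proof.** (i) This is the argument of [4, Theorem 4.2]. By [4, Proposition 2.2], for each $\varepsilon>0$ there is $r>0$ such that every $a\in A(\varepsilon)$ has the form $\eta+k$, with $\eta\in P(I)$ and $k+rB\subset\mathcal K$. Suppose that $T$ moves the points of $A$ by less than $\min\{\varepsilon,r/2\}$. For $a\in A(\varepsilon)$ we get $Ta-T\eta\in\operatorname{int}\mathcal K$, so $Ta\notin P(T)$. Hence $P(T)\subset P(I)+2\varepsilon B$.

(ii) Take $y_n$, $\lambda_n$ from Definition 2.2. By Proposition 2.3, $y_n\in A(2\varepsilon)$ for some $\varepsilon>0$. We use the Brøndsted–Rockafellar theorem [6], [14] in the following form: if $y\in A$, $r>0$ and $\Delta_A(\lambda,y)\le r^2$, there are $y'\in A$ and $\lambda'\in Y^*$, within distance $r$ of $y$ and $\lambda$, such that $\Delta_A(\lambda',y')=0$. It yields $y_n'\in A$ maximizing $\lambda_n'$, with $y'_n-y_n\to0$ and $\lambda'_n-\lambda_n\to0$.

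Let $(\lambda^j)$ be weak* dense in $D$, and put $\bar\lambda=\sum_{j\ge1}2^{-j}\lambda^j\in D$. By (1) and pointedness, $\bar\lambda<0$ on $\mathcal K\setminus\{0\}$. The same is true of $\lambda_n''=(1-1/n)\lambda_n+\bar\lambda/n\in D$. Define
$$T_nx=x+(\lambda''_n-\lambda'_n)(x)\,e.$$
Then $\|T_n-I\|\to0$ and $\lambda''_n\circ T_n=\lambda'_n$. Thus $\eta_n=T_ny'_n$ maximizes $\lambda''_n$ on $T_nA$, and so it is minimal. Finally, $\eta_n-y_n\to0$, whence $d(\eta_n,P(I))\ge\varepsilon$ for large $n$. □

Combining this proposition with Theorems 4.1 and 4.3, we arrive at the following.

**Theorem 6.2.** *Let $Y$ be a separable Banach space satisfying (U). Every nonempty bounded closed convex subset of $Y$ is a Hausdorff limit of convex bodies $A$ with the following property. For every ordering cone, the performance multivalued mapping $P$ fails to be upper Hausdorff semicontinuous at $I$, even along rank-one perturbations. In particular, it is not upper Hölder at $I$ of any order.*

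*If $Y$ is instead any infinite-dimensional separable reflexive space, the same conclusion holds with the ordering cones restricted to those having a weakly compact base.*
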